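# Inertia Allows Arbitrarily Long Steps in Forward-Backward Splitting: A Sharp Law for the Required Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward method for an $\alpha$-cocoercive operator plus a maximal monotone operator is normally run with a step $\lambda<2\alpha$, or $\lambda<4\alpha$ after under-relaxation. This paper asks whether inertial terms can lengthen the step. One term cannot, two terms can, and every step becomes admissible with enough terms. The supremum of the steps for which some scheme with $m$ constant inertial parameters converges weakly on all such inclusions is
$$\alpha\Big(\frac{4}{\pi^2}\log (m+1)+O(1)\Big)^2 .$$
A matching exponential lower bound holds for the number of iterations of any deterministic method that only evaluates the forward-backward operator.

**Keywords:** multi-step inertia, monotone inclusion problem, step size, weak convergence, conformal mapping

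## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-cocoercive and let $B:H\to2^H$ be maximal monotone. We seek $z\in H$ with
$$0\in Az+Bz.\tag{1.1}$$
The forward-backward method, which goes back to Lions and Mercier [15], iterates
$$T=(I+\lambda B)^{-1}(I-\lambda A).$$
Throughout we write $h=\lambda/\alpha$. The operator $T$ is averaged when $h<2$. When $h>2$ it can expand distances by the factor $h-1$.

One inertial term was added to proximal and forward-backward methods by Alvarez and Attouch [2] and by Lorenz and Pock [16], among others. Several terms were used by Liang, Fadili and Peyré [14]. Iyiola and Shehu [10] and Jolaoso et al. [11] studied two terms, the second having a nonpositive coefficient. In 2025, Işık, Karahan and Erkaymaz [9] considered the relaxed scheme
$$w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad p_{k+1}=(1-E_k)w_k+E_kTw_k,\tag{1.2}$$
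where $\vartheta\in[0,1)$, $\delta\le0$ and $E_k\in(0,1)$. They take $h<2$, because their analysis rests on the averagedness of $T$.

Without inertia, under-relaxation extends the range to $h<4$; see Giselsson [7] and Bartz, Dao and Phan [3, Corollary 4.4]. For $h>4$, the operator $I-T$ is $h$-Lipschitz and only $(h/4-1)$-cohypomonotone. The double-loop methods of Alacaoglu, Kim and Wright [1] apply to it when the product of these two constants is below $1$, that is, for $h<2+2\sqrt2$. We know of no earlier method that uses only $T$ and works for every $h$.

These results suggest a question about (1.2) and its longer versions: *can inertia be used to gain step size, and how much does each term give?* Let $h_m$ be the supremum of the values of $h$ that can be handled with $m$ constant inertial parameters and a constant relaxation. We prove the following.

* $h_0=h_1=4<h_2$. Thus (1.2) is the first scheme of its family that passes $4\alpha$ (Theorems 3.5 and 4.1).
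* For large $h$, the least number of inertial terms needed is $e^{\pi^2\sqrt h/4}$ up to absolute constant factors. In particular, $h_m\sim(16/\pi^4)\log^2m$ (Theorem 3.6).
* The same exponential governs the number of evaluations of $T$, even for adaptive methods (Theorem 3.7).

Several of the tools are classical. Conformal maps are used to design iterations for linear systems in [6], and conformal moduli are used to study matrix-vector complexity in [5]. The plane geometry of compositions of averaged operators is developed in [8], and coefficient positivity for maps onto an ellipse is studied in [12]. Our convergence proof uses multipliers in the spirit of Zames and Falb [21] and the homotopy argument of Megretski and Rantzer [17]; see [13] for such methods in optimization. The rotation argument in Theorem 3.7 is Nemirovsky's [18].

The main new step is Lemma 3.4(ii). The conformal map that is extremal for *linear* problems supplies its own multiplier, namely the reciprocal of its modulus. As a result, nonlinear problems need no more memory than linear problems in the plane, up to a constant factor.

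## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We write $h_*$ for a sufficiently large absolute constant, $\mathbb D$ for the open unit disc, and
$$\Lambda_h=e^{\pi^2\sqrt h/4}.$$

Recall that $A$ is $\alpha$-cocoercive if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. We use the following known facts.

**(F1)** [4] The fixed points of $T$ are the zeros of $A+B$. The operator $A+B$ is maximal monotone, so its graph is sequentially weak-strong closed.

**(F2)** (Opial's lemma [4]) Let $Z\ne\emptyset$. If $\|z_k-p\|$ converges for every $p\in Z$, and every weak sequential cluster point of $(z_k)$ lies in $Z$, then $(z_k)$ converges weakly to a point of $Z$.

**(F3)** [20, Theorem 7.3] The reciprocal of a nonzero Stieltjes function is a complete Bernstein function. In particular, suppose $M(x)=\int \frac b{b+x}\,d\nu_1(b)$ for a probability measure $\nu_1$ on $(0,\infty)$. Then there are $a\ge0$ and a positive measure $\nu_2$ such that
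$$1/M(x)=1+ax+\int_0^\infty(1-e^{-tx})\,d\nu_2(t)\qquad(x\ge0).$$

**(F4)** [19, Chapters 19 and 22] Let $\operatorname{dn}$ be the Jacobi function with complementary modulus $\sigma\in(0,1)$ and quarter periods $K,K'$. It satisfies $(\operatorname{dn}')^2=(1-\operatorname{dn}^2)(\operatorname{dn}^2-\sigma^2)$. It maps the rectangle $(0,K)\times(0,2K')$ conformally onto the lower half-plane, and the lower half of that rectangle onto the fourth quadrant. On the boundary,
$$0,\ K,\ K+iK',\ K+2iK',\ 2iK',\ iK'\quad\longmapsto\quad1,\ \sigma,\ 0,\ -\sigma,\ -1,\ \infty .$$
The ratio $K'/K$ increases from $0$ to $\infty$ with $\sigma$. As $\sigma\to0$, we have $K'\to\pi/2$ and $\pi K/(2K')=\log(4/\sigma)+o(1)$.

We call a function $d$ on the unit circle a *multiplier* if
$$d(u)=1+\sum_{j\ge1}c_j|1-u^j|^2,\qquad c_j\ge0,\quad\sum_jc_j<\infty .$$
The variable $u$ acts on sequences as the delay, $(uy)_k=y_{k-1}$. Bounded functions on the circle with real Fourier coefficients then act on $\ell^2(\mathbb Z;H)$. By Parseval's identity, pointwise inequalities between such functions give inequalities between the corresponding quadratic forms.

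## 3. Main Results

We study (1.2) with any number of inertial terms and constant relaxation.

**Algorithm 3.1.**

**Step 1.** Choose $m\ge0$, $\theta_1,\dots,\theta_m\in\mathbb R$, $E\in(0,1]$ and $p_{-m},\dots,p_0\in H$. Set $k=0$.

**Step 2.** Compute
$$w_k=p_k+\sum_{j=1}^m\theta_j(p_{k-j+1}-p_{k-j}),\qquad p_{k+1}=(1-E)w_k+ETw_k .$$

**Step 3.** Replace $k$ by $k+1$ and repeat Step 2.

**Assumption A.** $A$ is $\alpha$-cocoercive, $B$ is maximal monotone, $Z=(A+B)^{-1}(0)$ is nonempty, and $\lambda=h\alpha$.

The parameters $(\theta_1,\dots,\theta_m,E)$ are called *$h$-admissible* if $(p_k)$ converges weakly to a point of $Z$ for all $H,A,B$ satisfying Assumption A and all initial points. The number $h_m$ is the supremum of those $h$ for which $h$-admissible parameters with $m$ inertial terms exist.

Define
$$P(u)=(1-u)\Big(1-\sum_{j=1}^m\theta_ju^j\Big),\qquad Q=1-P=\sum_{j=1}^{m+1}q_ju^j,\qquad G=\frac{EQ}{1-(1-E)Q},$$
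and $\mu=Q'(1)=1-\sum_j\theta_j$. Then $w_k=\sum_jq_jp_{k+1-j}$, $G(0)=0$, $G(1)=1$, and
$$\frac1{1-G}=1-E+\frac EP .\tag{3.1}$$

**Assumption B** (with a constant $\bar h>0$).

(i) $\mu>0$, and $1-(1-E)Q$ has no zero in $\overline{\mathbb D}$.

(ii) For some $c_0>0$, we have $1-\operatorname{Re}G\ge c_0|1-u|^2$ on the unit circle.

(iii) For some multiplier $d$, the function $M=1/d$ satisfies
$$\frac{\bar h}4|G-M|^2\le M(1-\operatorname{Re}G)\quad\text{on the unit circle.}\tag{3.2}$$

**Lemma 3.2.** *Under Assumption B, the parameters are $h$-admissible for every $h<\bar h$. Suppose in addition that $E=1$, all $q_j\ge0$, and all initial points equal $p_0$. Then, with $\gamma=1-h/\bar h$, every $p^*\in Z$ satisfies*
$$\sum_{k\ge0}\|w_k-Tw_k\|^2\le17\gamma^{-2}(2+h\|d\|_\infty)\,\mu\,\|p_0-p^*\|^2 .\tag{3.3}$$

*Proof.* Fix $p^*\in Z$. Replacing $A$ by $A(\cdot+p^*)-Ap^*$ and $B$ by $B(\cdot+p^*)+Ap^*$ only translates the iterates. We may therefore assume $p^*=0$ and $A0=0\in B0$.

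Put $y_k=Tw_k$. Sequences indexed by $k\ge0$ are extended by zero to $k<0$. Eliminating $p_1,p_2,\dots$ from the algorithm gives $w=Gy+f$, where
$$f=\frac{1}{1-(1-E)Q}f^0,\qquad f^0_k=\sum_{j>k}q_jp_{k+1-j}\quad(k\geq 0).$$
By Assumption B(i), this $f$ decays geometrically.

For $t\in[0,1]$ and an arbitrary input $(f_k)_{k\ge0}$, consider the damped system
$$w=tGy+f,\qquad y_k=Tw_k .$$
Since $G(0)=0$, it has a unique solution $y=\Psi_tf$, and $y_k$ depends continuously on $t,f_0,\dots,f_k$ alone.

*An a priori estimate.* Let $0<t<1$ and suppose $f,y\in\ell^2$. Put $a_k=\lambda Aw_k$. Since $w_k-a_k-y_k\in\lambda By_k$, monotonicity gives
$$\langle w-a-y,y\rangle\ge0 .$$
Apply cocoercivity to the pairs $(w_k,0)$ with weight $1$ and to the pairs $(w_k,w_{k-j})$ with weight $c_j$. Summing gives
$$\langle da,w\rangle-h^{-1}\|a\|_d^2\ge0,\qquad\text{where }\|a\|_d^2=\langle da,a\rangle .$$
Add $t$ times the first inequality to the second and complete the square:
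$$\begin{aligned}0&\le t\langle w-y,y\rangle+\langle da,w-tMy\rangle-h^{-1}\|a\|_d^2\\&\le t\langle w-y,y\rangle+\frac h4\|t(G-M)y+f\|_d^2 .\end{aligned}$$
Let $\Gamma=\langle(1-G)y,y\rangle\ge0$. Then
$$t\langle w-y,y\rangle=t\langle f,y\rangle-t^2\Gamma-t(1-t)\|y\|^2,$$
and (3.2) gives $\|(G-M)y\|_d^2\le4\Gamma/\bar h$. Using
$$\|X+Y\|_d^2\le(1+\gamma/2)\|X\|_d^2+(1+2/\gamma)\|Y\|_d^2,$$
we obtain
$$\frac\gamma2t^2\Gamma+t(1-t)\|y\|^2\le t\langle f,y\rangle+\frac{h\|d\|_\infty}\gamma\|f\|^2 .\tag{3.4}$$

*The map $\Psi_t$ preserves $\ell^2$ for every $t<1$.* Suppose that $\|\Psi_tf\|\le\Theta\|f\|$ for all $f\in\ell^2$, and let $y=\Psi_{t'}f$. Then $y=\Psi_t(f+(t'-t)Gy)$. Writing $\|\cdot\|_n$ for the norm over the indices $k\le n$, causality gives
$$\|y\|_n\le\Theta\|f\|+\Theta|t'-t|\,\|G\|_\infty\|y\|_n .$$
Hence $\Psi_{t'}$ preserves $\ell^2$ whenever $\Theta|t'-t|\|G\|_\infty<1$.

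This argument applies at $t=0$, because $T$ is Lipschitz and $T0=0$. On each compact subinterval of $(0,1)$, (3.4) supplies one constant $\Theta$ valid for all $t$ at which $\Psi_t$ preserves $\ell^2$. Finitely many steps therefore reach any $t<1$.

*Passing to $t=1$.* Return to the input $f$ of the algorithm, and put $F_k=\sum_{j\ge k}f_j$ for $k\ge0$. For $y=\Psi_tf$ with $t<1$, summation by parts and Assumption B(ii) give
$$\langle f,y\rangle=\langle F,(1-u)y\rangle\le\|F\|\sqrt{\Gamma/c_0}.$$
By (3.4), $\Gamma$ stays bounded as $t\uparrow1$. Fatou's lemma shows that $(1-u)y\in\ell^2$ for the true iterates. Since $(1-G)/(1-u)$ is holomorphic on $\overline{\mathbb D}$, it follows that
$$w-y=f-(1-G)y\in\ell^2 .$$

*Weak convergence.* Put $z_k=\mu^{-1}(p_k-\sum_j\theta_jp_{k-j})$. The algorithm gives
$$z_{k+1}-z_k=\frac E\mu(y_k-w_k),\qquad p_{k+1}-y_k=(1-E)(w_k-y_k).$$
Hence $(p_{k+1}-p_k)$, $(z_k-p_k)$ and $(z_k-y_k)$ are square summable.

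For every $p\in Z$, monotonicity and cocoercivity give, with $a'_k=\lambda(Aw_k-Ap)$,
$$\langle y_k-w_k,y_k-p\rangle\le\langle a'_k,w_k-y_k\rangle-h^{-1}\|a'_k\|^2\le\frac h4\|w_k-y_k\|^2 .$$
Therefore
$$\|z_{k+1}-p\|^2-\|z_k-p\|^2\le\Big(\frac{Eh}{2\mu}+\frac{E^2}{\mu^2}\Big)\|w_k-y_k\|^2+\frac{2E}\mu\|w_k-y_k\|\,\|z_k-y_k\| .$$
The right side is summable, so $\|z_k-p\|$ converges. Moreover,
$$(A+B)y_k\ni\lambda^{-1}(w_k-y_k)+Ay_k-Aw_k\to0 .$$
By (F1) and (F2), $(z_k)$ converges weakly to a point of $Z$, and so does $(p_k)$.

*Proof of (3.3).* Put $R=\|p_0\|$. Now $G=Q$ and $f_k=(\sum_{j>k}q_j)p_0$, so $\|f\|^2\le\mu R^2$. For $y=\Psi_tf$ with $t<1$,
$$\Gamma=\frac12\sum_jq_j\|(1-u^j)y\|^2\ge\frac12\sum_jq_j\sum_{0\le k<j}\|y_k\|^2 .$$
The Cauchy–Schwarz inequality gives $\langle f,y\rangle\le R\sqrt{2\mu\Gamma}$. Then (3.4) yields
$$t^2\Gamma\le4\gamma^{-2}(2+h\|d\|_\infty)\mu R^2.$$
Since $|Q|\le1$ on the circle, $\|(1-Q)y\|^2\le2\Gamma$. Let $t\uparrow1$, apply Fatou's lemma, and use $w-y=f-(1-Q)y$. ∎

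Next we derive a necessary condition. For $h>2$ put $\beta=1-2/h$ and
$$\Omega_h=\{z\in\mathbb C:|z|<1-\beta+\beta\operatorname{Re}z\},\qquad\Sigma_h=\{0\}\cup\{1/z:z\notin\Omega_h\}.$$
The domain $\Omega_h$ is bounded by an ellipse with a focus at $0$ and vertices $1$ and $-1/(h-1)$. The set $\Sigma_h$ is compact.

**Lemma 3.3.** *Let $h>2$. For each $\tau\in\Sigma_h$, multiplication by $\tau$ on $\mathbb C=\mathbb R^2$ is the operator $T$ of a linear problem satisfying Assumption A. If the parameters are $h$-admissible, then $G$ is holomorphic on $\overline{\mathbb D}$ and $G(\mathbb D)\subset\Omega_h$.*

*Proof.* Let $\lambda A$ and $\lambda B$ be multiplication by $a$ and $b$. Assumption A says that $|a-h/2|\le h/2$ and $\operatorname{Re}b\ge0$, and then $T=(1-a)/(1+b)$. The maximum of $\operatorname{Re}(z(1-a))$ over these $a$ is
$$\frac h2|z|+\Big(1-\frac h2\Big)\operatorname{Re}z,$$
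which is at least $1$ when $z\notin\Omega_h$. A maximizing $a$, together with $b=z(1-a)-1$, gives $T=1/z$. The choice $a=1$, $b=0$ gives $T=0$.

If $\tau\ne1$, then $Z=\{0\}$. A solution of $(1-E+E\tau)Q(u)=1$ with $|u|\le1$ would produce the orbit $p_k=u^{-k}$, which does not tend to $0$. So for admissible parameters no such solution exists.

Taking $\tau=0$ shows that $G$ has no pole in $\overline{\mathbb D}$. The other values of $\tau$ give $G(\overline{\mathbb D})\subset\Omega_h\cup\{1\}$. The open mapping theorem completes the proof. ∎

**Lemma 3.4.** *Let $h\ge h_*$, and let $\Phi:\mathbb D\to\Omega_h$ be conformal with $\Phi(0)=0$ and $\Phi'(0)>0$.*

(i) *There are $\varrho\asymp1/\Lambda_h$ and a probability measure $\nu$ on $(0,1-\varrho]$ such that*
$$\Phi(u)=\int\frac{(1-r)u}{1-ru}\,d\nu(r),\qquad\Phi'(1)=\int\frac{d\nu(r)}{1-r}\le\frac C{h\varrho}.$$

(ii) *The restriction of $1/|\Phi|$ to the unit circle is a multiplier.*

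(iii) *If $z\in\Omega_h$ and $|1-z|\le64/h$, then $1-|\Phi^{-1}(z)|\le C/\Lambda_h$.*

*Proof.* Define $\eta>0$ by $\cosh\eta=1/\beta$, and put $z_0=\beta/(1+\beta)$. The map $\zeta\mapsto z_0(1-\cos\zeta)$ takes $(0,\pi)\times(0,\eta)$ conformally onto the upper half of $\Omega_h$.

Choose $\sigma$ in (F4) so that $\pi K'/K=\eta$. Since $\tanh(\eta/2)=(h-1)^{-1/2}$, we have $1/\eta=\sqrt h/2+O(h^{-1/2})$. Hence
$$\sigma\asymp1/\Lambda_h,\qquad K\asymp\sqrt h .$$

(i) Define $g$ on the lower half-plane by
$$g(s)=z_0(1-\cos\zeta),\qquad s=\operatorname{dn}(K\zeta/\pi),\quad\zeta\in(0,\pi)\times(0,2\eta).$$
This function is bounded, continuous up to the boundary, and has nonnegative imaginary part. It is real on the extended real line outside $(-1,-\sigma)$. Schwarz reflection and Cauchy's formula give
$$g(s)=g(\infty)+\int_\sigma^1\frac{\rho(t)}{s+t}\,dt,\qquad\rho(t)=\frac1\pi\operatorname{Im}g(-t-i0)\ge0 .$$
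By (F4), the reflected function maps the right half-plane conformally onto $\Omega_h$, with $g(1)=0$ and $g(0)=1$. Thus $\Phi(u)=g(s)$ for $s=(1-u)/(1+u)$.

With $r=(1-t)/(1+t)$ we have
$$\frac1{s+t}-\frac1{1+t}=\frac2{(1+t)^2}\cdot\frac u{1-ru}.$$
This gives the representation of $\Phi$ with $\varrho=2\sigma/(1+\sigma)$. The total mass of $\nu$ is $\Phi(1)=1$. Finally, the differential equation for $\operatorname{dn}$, evaluated at $\zeta=\pi+i\eta$, gives
$$\Phi'(1)=\frac12|g'(0)|=\frac{\pi z_0\sinh\eta}{2K\sigma}\le\frac C{h\varrho}.$$

(ii) Let $u\to-\infty$ in the representation. By monotone convergence,
$$\int\frac{1-r}r\,d\nu=-g(-1)=z_0(\cosh2\eta-1)=\frac{2(1-\beta)}\beta .$$
Consequently $\beta\frac{1+r}{2r}\,d\nu(r)$ is a probability measure. For $|u|=1$ and $x=|1-u|^2$,
$$1-\operatorname{Re}\frac{(1-r)u}{1-ru}=\frac{1+r}{2r}\Big(1-\frac{(1-r)^2}{(1-r)^2+rx}\Big).$$
Since $\Phi(u)$ lies on the ellipse, it follows that
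$$|\Phi(u)|=1-\beta\big(1-\operatorname{Re}\Phi(u)\big)=\int\frac{(1-r)^2}{(1-r)^2+rx}\,\beta\frac{1+r}{2r}\,d\nu(r).$$
Thus (F3) applies to $|\Phi|$ as a function of $x$.

The Fourier coefficients of $e^{-tx}=e^{-2t}e^{tu}e^{t/u}$ are nonnegative and symmetric, and they sum to $1$. Hence $1-e^{-tx}$ is a nonnegative combination of the functions $|1-u^j|^2$. Therefore $1/|\Phi|=1+\sum c_j|1-u^j|^2$ with $c_j\ge0$. Integrating over the circle and using $1/|\Phi|\le h-1$ gives $\sum c_j<\infty$.

(iii) By symmetry we may write $z=z_0(1-\cos\zeta)$ with $\zeta\in[0,\pi]\times[0,\eta)$. Then
$$\frac{64}h\ge1-\operatorname{Re}z=z_0\big(\cosh\eta+\cos(\operatorname{Re}\zeta)\cosh(\operatorname{Im}\zeta)\big)\ge\frac12\min\{1,1+\cos(\operatorname{Re}\zeta)\}.$$
So $|\zeta-\pi|\le C/\sqrt h$, and the segment from $K$ to $K\zeta/\pi$ has length at most $C$.

At the start of this segment, $\operatorname{dn}=\sigma$. As long as $|\operatorname{dn}|\le1$, we have $|\operatorname{dn}'|\le\sqrt2(|\operatorname{dn}|+\sigma)$. For large $h$, Gronwall's inequality therefore gives $|\operatorname{dn}|\le C\sigma<1$ along the whole segment. With $s=\operatorname{dn}(K\zeta/\pi)$, we conclude that $|1-\Phi^{-1}(z)|=|2s/(1+s)|\le C\sigma$. ∎

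We first apply these lemmas to schemes with at most one inertial term.

**Theorem 3.5.** $h_0=h_1=4$.

*Proof.* For $m=0$, (3.1) gives $\operatorname{Re}\frac1{1-G}=1-E/2$ on the circle. So Assumption B holds with $d=1$ and $\bar h=4-2E$. This recovers the known bound $h_0\ge4$ of [3, 7].

Conversely, let $(\theta,E)$ be $h$-admissible with $h>2$. If $\theta=1$, then $1-G$ has a double zero at $1$, which is incompatible with $\operatorname{Re}G<1$ in $\mathbb D$. So $\theta\neq1$, and $G'(1)$ is real and nonzero.

By Lemma 3.3, $\frac h2(|G|-\operatorname{Re}G)\le1-\operatorname{Re}G$ on the circle. As $u\to1$ along the circle, $|G|-\operatorname{Re}G\sim|1-G|^2/2$. Hence, by (3.1),
$$\frac h4\le\lim_{u\to1}\operatorname{Re}\frac1{1-G}=1-E+E\frac{1-3\theta}{2(1-\theta)^2}=1-E\frac{2\theta^2-\theta+1}{2(1-\theta)^2}<1 .\qquad∎$$

The next theorem is the main result.

**Theorem 3.6.** *Let $h\ge h_*$.*

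(a) *Every $h$-admissible choice of parameters has $m\ge c\Lambda_h$.*

(b) *There are $h$-admissible parameters with $m\le C\Lambda_h$, $E=1$ and all $\theta_j\in(-1,0)$. If all initial points equal $p_0$, the iterates satisfy*
$$\sum_{k\ge0}\|w_k-Tw_k\|^2\le Ch^2\Lambda_h\operatorname{dist}(p_0,Z)^2 .$$

*Consequently, $\sqrt{h_m}=\frac4{\pi^2}\log(m+1)+O(1)$.*

*Proof of (a).* Put $x=1-64/h\ge2/3$, and choose $r\in(0,1)$ with $G(r)=x$. By Lemma 3.3, the Schwarz lemma applies to $\Phi^{-1}\circ G$ and gives $|\Phi^{-1}(x)|\le r$. Lemma 3.4(iii) then yields
$$1-r\le C/\Lambda_h .\tag{3.5}$$

The boundary points $x\pm iy$ of $\Omega_h$ satisfy
$$y^2=(1-\beta)(1-x)\big(1-\beta+(1+\beta)x\big)\le256/h^2 .$$
By convexity, $\Omega_h$ lies in a half-plane whose boundary is within $16/h$ of $x$. The Schwarz–Pick lemma gives $(1-r^2)|G'(r)|\le32/h$. Differentiating (3.1), we find
$$(1-r^2)\Big|\frac{P'(r)}{P(r)}\Big|=\frac{(1-r^2)|G'(r)|}{(1-x)\big(x+E(1-x)\big)}\le\frac34 .$$

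On the other hand, $G\ne1$ in $\mathbb D$, so $P(u)=(1-u)\prod_{j=1}^m(1-b_ju)$ with $|b_j|\le1$. Since $\operatorname{Re}\frac{b_j}{1-b_jr}\ge-\frac1{1+r}$,
$$-(1-r^2)\frac{P'(r)}{P(r)}\ge1+r-m(1-r).$$
Thus $m(1-r)\ge1/4$, and (3.5) proves (a).

*Proof of (b).* We truncate the conformal map of a slightly thinner ellipse. A small multiple of a uniform average provides room for the truncation error.

Put $\bar h=(\sqrt h+1)^2$ and $\ell=(\sqrt h+2)^2$. Apply Lemma 3.4 with $\ell$ in place of $h$, and write $\Phi=\sum_{j\ge1}g_ju^j$. The coefficients $g_j=\int(1-r)r^{j-1}d\nu$ are positive and decreasing, and they sum to $1$.

We shall fix a small absolute constant $\epsilon\in(0,1/2)$, and then a large absolute constant $L\ge2$. Until they are fixed, $c$ and $C$ do not depend on them. Set
$$\kappa=\epsilon/\ell,\qquad N=\lceil L/\varrho\rceil,\qquad U=\frac1N\sum_{j=1}^Nu^j,$$
and define
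$$Q=(1-\kappa)\sum_{j\le N}g_ju^j+\Big(\kappa+(1-\kappa)\sum_{j>N}g_j\Big)U .\tag{3.6}$$
The coefficients $q_1,\dots,q_N$ are positive and sum to $1$. They correspond to $m=N-1$ and $\theta_j=-\sum_{i>j}q_i\in(-1,0)$.

Take $E=1$, so that $G=Q$. Assumptions B(i) and B(ii) hold, the latter with $c_0=q_1/2$. By Lemma 3.4(ii), it remains to check (3.2) with $M=|\Phi|$.

*The truncation error.* Write
$$Q=(1-\kappa)\Phi+\kappa S,\qquad S=U+\frac{1-\kappa}\kappa W,\qquad W=\sum_{j>N}g_j(U-u^j).$$
For $|u|=1$, $u\ne1$, put $\xi=N|1-u|$ and $\chi=\min\{1,\xi\}$. Then
$$|U|\le2/\xi,\qquad|1-U|\le2\chi,\qquad c\chi^2\le1-\operatorname{Re}U\le2\chi^2 .$$
For $\xi\ge4$, the lower bound follows from $|U|\le1/2$. For $\xi<4$, use $1-\operatorname{Re}U=\frac1{2N}\sum_{j\le N}|1-u^j|^2$ together with $|1-u^j|\ge2j\xi/(\pi N)$ for $j\le N/2$.

For $j>N$, the function $t^2e^{-t(j-1)}$ decreases on $[\varrho,\infty)$. Lemma 3.4(i) therefore gives
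$$g_j\le\Phi'(1)\max_{0\le r\le1-\varrho}(1-r)^2r^{j-1}\le\frac C\ell\,\varrho\, e^{-\varrho(j-1)} .$$
Direct summation and Abel summation, respectively, now give
$$\sum_{j>N}g_j\Big(\frac jN\Big)^2\le\frac{Ce^{-L}}\ell,\qquad\Big|\sum_{j>N}g_ju^j\Big|\le\frac{2g_{N+1}}{|1-u|}\le\frac{CLe^{-L}}{\ell\xi}.$$
For $j>N$ we also have $|U-u^j|\le3(j/N)\xi$ and $|\operatorname{Re}(U-u^j)|\le3(j/N)^2\xi^2$. It follows that
$$|W|\le\frac{CLe^{-L}}\ell\min\{\xi,1/\xi\},\qquad|\operatorname{Re}W|\le\frac{CLe^{-L}}\ell\chi^2 .$$
Once $L$ is large enough in terms of $\epsilon$, the function $S$ thus satisfies
$$|S|\le C/\xi,\qquad|1-S|\le C\chi,\qquad\xi|\operatorname{Im}S|\le C\chi^2,\qquad\psi:=1-\operatorname{Re}S\ge c\chi^2 .\tag{3.7}$$

*Verification of (3.2).* Put $\phi=1-\operatorname{Re}\Phi$ and $D=\Phi-M$. The equation of the ellipse gives
$$M=1-(1-2/\ell)\phi\ge1/\ell,\qquad\operatorname{Re}D=-2\phi/\ell,\qquad|D|^2=4M\phi/\ell .$$
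Since the $g_j$ are probabilities,
$$|1-\Phi|^2\le2\phi,\qquad|1-\Phi|\le\Phi'(1)|1-u|\le\frac{C\xi}{\ell L}.\tag{3.8}$$
Since $\bar h/\ell=(1-\ell^{-1/2})^2$ and $\kappa\sqrt\ell\le\frac12\ell^{-1/2}$,
$$\frac{\bar h}4(1+\kappa\sqrt\ell)^2|D|^2\le(1-\ell^{-1/2})M\phi .\tag{3.9}$$
The inequality to be proved is
$$\frac{\bar h}4|Q-M|^2\le M\big((1-\kappa)\phi+\kappa\psi\big).\tag{3.10}$$

Suppose first that $M\le1/2$. Then $\phi\ge1/2$, so (3.8) gives $\xi\ge c\ell L$. For large $L$, (3.7) gives $|S|\le1/\ell\le M$. Since $2M\le2\sqrt{M\phi}=\sqrt\ell|D|$,
$$|Q-M|\le|D|+2\kappa M\le(1+\kappa\sqrt\ell)|D| .$$
Now (3.10) follows from (3.9).

Suppose next that $M>1/2$. Write $Q-M=D_1-\kappa(1-S)$, where $D_1=D+\kappa(1-\Phi)$. By (3.8),
$$|D_1|\le(1+\kappa\sqrt\ell)|D|,\qquad|\operatorname{Re}D_1|\le\frac{2\phi}\ell,\qquad|\operatorname{Im}D_1|\le\frac{C\xi}{\ell L}.$$
Expand the square, and estimate the products of the real parts and of the imaginary parts separately. By (3.7) and (3.9),
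$$\frac{\bar h}4|Q-M|^2\le(1-\ell^{-1/2})M\phi+C\kappa\phi+C(L^{-1}+\epsilon)\kappa\chi^2 .$$
For small $\epsilon$, the first two terms sum to at most $(1-\kappa)M\phi$, because $\kappa\le\epsilon\ell^{-1/2}$ and $M>1/2$. For small $\epsilon$ and large $L$, the last term is at most $\kappa M\psi$. This proves (3.10), and we now fix $\epsilon$ and $L$.

By Lemma 3.2, the parameters are $h$-admissible, and $m\le L/\varrho\le C\Lambda_h$. In (3.3) we have $\gamma\ge c/\sqrt h$, $\|d\|_\infty\le\ell$ and $\mu\le\Phi'(1)+\kappa N\le C\Lambda_h/h$. This gives the residual bound.

The formula for $h_m$ follows from (a) and (b), since a list of inertial parameters can be padded with zeros. ∎

Variable or adaptive parameters cannot remove the exponential cost in iterations. By a *deterministic method* we mean any rule that starts from $x_0=0$ and chooses $x_{k+1}$ as a function of $Tx_0,\dots,Tx_k$.

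**Theorem 3.7.** *Let $h\ge h_*$, $1\le n\le\Lambda_h$ and $8n+10\le\dim H<\infty$. For every deterministic method there is an affine problem satisfying Assumption A, with a solution of norm $1$, for which*
$$\|x_k-Tx_k\|\ge c/h\qquad(0\le k\le n).$$
*Hence, over problems of arbitrary dimension with $\operatorname{dist}(0,Z)\le1$, the optimal worst-case number of evaluations of $T$ needed to reach residual $h^{-2}$ is $\exp\big(\frac{\pi^2}4\sqrt h+O(\log h)\big)$.*

*Proof.* Let $q$ be a complex polynomial of degree at most $2n+1$ with $|q|\le1$ on $\Sigma_h$. The maximum principle for $u^{2n+1}q(1/\Phi(u))$ gives
$$|q(\tau)|\le|\Phi^{-1}(1/\tau)|^{-2n-1}\qquad(\tau\notin\Sigma_h).$$
By Lemma 3.4(iii), $|q|\le C$ on the disc $|\tau-1|\le1/h$. Cauchy's estimate gives $|q'(1)|\le Ch$.

By separation, the functional $q\mapsto q'(1)/(Ch)$ lies in the convex hull of the functionals $q\mapsto e^{i\varphi}q(\tau)$ with $\tau\in\Sigma_h$. Carathéodory's theorem provides points $\tau_1,\dots,\tau_{4n+5}\in\Sigma_h$ and probabilities $\omega_i$ such that
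$$|q'(1)|\le Ch\Big(\sum_i\omega_i|q(\tau_i)|^2\Big)^{1/2}\qquad\text{whenever }\deg q\le2n+1 .\tag{3.11}$$
On $\mathbb C^{4n+5}=\mathbb R^{8n+10}$, let $T_0=\operatorname{diag}(\tau_i)$ and $v=(\sqrt{\omega_i})_i$. Extend both by zeros to $H$. By Lemma 3.3, for every orthogonal $V$ the map
$$T_Vx=V\big(v+T_0(V^{-1}x-v)\big)$$
is the forward-backward operator of an affine problem with solution $Vv$.

Let $b=(I-T_0)v$, and let $\mathcal K_j$ be the real span of $b,T_0b,\dots,T_0^{j-1}b$, with $\mathcal K_0=\{0\}$. If $x\in\mathcal K_{2n}$, then $T_Ix-x=q(T_0)v$, where $\deg q\le2n+1$ and $q'(1)=-1$. By (3.11),
$$\|T_Ix-x\|\ge c/h\qquad(x\in\mathcal K_{2n}).\tag{3.12}$$

Moreover, $\mathcal K_j\ne\mathcal K_{j+1}$ for $j\le2n$. Otherwise $\mathcal K_j$ would be an invariant subspace contained in the range of the normal operator $I-T_0$. That operator would be invertible on $\mathcal K_j$, so $T_I$ would have a fixed point there, contrary to (3.12).

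We now choose $V$ inductively. Suppose $k<n$, and the points generated for $T_V$ satisfy $V^{-1}x_i\in\mathcal K_{2i}$ for $i\le k$. This holds for $k=0$. The answers $T_Vx_0,\dots,T_Vx_k$, and hence $x_{k+1}$, do not change if $V$ is modified only on $\mathcal K_{2k+1}^\perp$. Since $\mathcal K_{2k+2}\ne\mathcal K_{2k+1}$, such a modification can be chosen so that $x_{k+1}\in V\mathcal K_{2k+2}$. After $n$ steps, (3.12) gives the lower bound.

Theorem 3.6(b) gives the upper bound of $Ch^6\Lambda_h$ evaluations for residual $h^{-2}$. ∎

## 4. A Numerical Example

We return to the double inertial scheme (1.2). The example below is verified in exact arithmetic. Its parameters satisfy $\vartheta\in[0,1)$, $\delta\le0$ and $E_k\in(0,1)$, but lie outside the convergence conditions of [9].

**Theorem 4.1.** *With $\vartheta=0.9$, $\delta=-0.7$ and $E_k\equiv1/16$, scheme (1.2) converges weakly to a solution of (1.1) whenever Assumption A holds with $h<525/128$. In particular, $h_2>4.1$.*

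*Proof.* We check Assumption B with $\bar h=525/128$ and $d=1+4x$, where $x=|1-u|^2\in[0,4]$.

Here $Q=1.9u-1.6u^2+0.7u^3$ and $\mu=0.8$. The polynomial $32(1-(1-E)Q)$ equals $F(u)=32-57u+48u^2-21u^3$, and
$$32F(u)+21u^3F(1/u)=583-816u+339u^2 .$$
The zeros of this quadratic are complex conjugates of modulus $\sqrt{583/339}>1$. On the circle, $|u^3F(1/u)|=|F(u)|$. Hence $F$ has no zero on the circle, and by Rouché's theorem it has none inside. This proves B(i).

Put $Y=G/(1-G)=Q/(16P)$ and
$$\Delta=|1-0.9u+0.7u^2|^2=0.64-1.27x+0.7x^2>0 .$$
On the circle,
$$|P|^2=x\Delta,\qquad\operatorname{Re}(Q\overline P)=x(0.26-0.03x-0.35x^2),\qquad|Q|^2=1-1.16x+1.33x^2 .$$
For $u\ne1$ it follows that
$$1+\operatorname{Re}Y=\frac{210-407x+217x^2}{320\,\Delta},\qquad|1-4xY|^2=\frac{1024-2140x+1028x^2+413x^3}{1600\,\Delta}.$$
The first numerator has negative discriminant. Also $1-\operatorname{Re}G=|1-G|^2(1+\operatorname{Re}Y)$ and $|1-G|^2=1024\,x\Delta/|F|^2$. This proves B(ii).

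After multiplication by $d^2/|1-G|^2$, inequality (3.2) becomes
$$\frac{525}{512}|1-4xY|^2\le(1+4x)(1+\operatorname{Re}Y).$$
The right side minus the left side equals
$$\frac{x\,(446396-830372x+401051x^2)}{163840\,\Delta}.$$
The quadratic factor is at least $1000(446-831x+401x^2)$, which is positive because $831^2<4\cdot446\cdot401$. This proves B(iii), and Lemma 3.2 applies. ∎

## 5. Conclusion and Discussion

The limit $4\alpha$ on the step holds for relaxed forward-backward schemes with at most one inertial term. A second term with a negative coefficient already passes it. With $m$ terms, the supremum of the admissible steps is $(16/\pi^4+o(1))\,\alpha\log^2m$. For a given long step, the memory needed is determined up to a constant factor, for arbitrary nonlinear problems in Hilbert space.

These results concern the situation in which $T$ is given and its step cannot be changed. Theorem 3.7 shows that very long steps are expensive in the worst case, so $\lambda$ should be reduced when that is possible. The exact value of $h_2$ is not determined here. It also remains open whether variable parameters can reduce the memory, although they cannot remove the exponential cost in evaluations.
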